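# Between the Maximum and the Sum: Minimax Sample Complexity of Approximately Factorized MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a factored Markov decision process (MDP) with $K$ components, the standard upper bounds on sample complexity grow at least linearly in $K$, while the standard lower bounds involve only the largest component. We show that, with local rewards, the governing quantity is the number $\mathsf v(H)$ of components within graph distance $H=(1-\gamma)^{-1}$ of a single component. Consider a finite-dimensional network of bounded-size components, each factorizable up to error $\Delta$. With a subexponential number $N$ of generative samples, the minimax suboptimality is, up to constants,
$$\min\Big\{H,\ \sqrt{H^3\mathsf v(H)/N}+\Delta H^2\mathsf v(H)\Big\}.$$
In particular, an exactly factored $d$-dimensional lattice requires $\Theta(H^3\min\{K,H^d\}\epsilon^{-2})$ samples, so the classical horizon exponent $3$ becomes $3+d$. The benchmark is the optimal centralized policy, and interactions may be arbitrarily strong. The upper bound rests on a bounded-differences inequality for optimally controlled processes and is attained by a blockwise risk-sensitive value iteration.

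## 1 Introduction

A factored MDP describes a system of $K$ components, each of which evolves according to a few state and action variables, called its scope. Lu, Shi, Chen, Wu and Wierman (2024) observed that one call to a simulator can inform many components at once, and that the factorization need only be approximate. Let $\mathcal X$ be the state-action space, let $D_k$ be the number of configurations of the $k$-th scope, and let $H=(1-\gamma)^{-1}$. For sparse structures, their synchronous sampling scheme estimates the optimal Q-function to accuracy $\epsilon$ from
$$O\big(H^3\epsilon^{-2}\max\nolimits_kD_k\cdot\log|\mathcal X|\big)\tag{1}$$
samples. They compare this with a lower bound of order $H^3\epsilon^{-2}\max_kD_k$.

The two expressions differ by $\log|\mathcal X|$, which is at least of order $K$. The gap is therefore exactly the dependence on the dimension, and it leaves open whether a factored system costs as much as its largest component or as much as all components together. The approximation bias raises the same question. It is measured on the joint kernel, where an error $\Delta$ in each component can accumulate to $K\Delta$.

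We answer both questions for networks with local rewards. The relevant total is the sum over a ball of radius $H$ in the dependence graph.

### 1.1 Contributions

**Minimax Rates.** We determine the statistical error and the bias up to constants on every finite-dimensional network with bounded degree and alphabets (Theorem 5). The lower bounds hold on every bounded-degree network and for adaptive sampling (Theorem 4). An upper bound for arbitrary graphs then shows that a sample complexity that is free of $K$ and polynomial in $H$ and $1/\epsilon$ exists exactly when the graphs have polynomial growth.

**Model-Based Algorithms.** For an arbitrary scope structure, we give a risk-sensitive value iteration whose error is a sum of local terms (Theorem 1). We also sharpen the analysis of the plug-in estimator of Lu et al. (Theorem 2). On homogeneous tori, the resulting bound is optimal in all parameters up to the logarithm of one scope size.

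**Bounded Differences under Optimal Control.** A centralized policy can react to one local event by changing every action. The realized return therefore need not have small differences in the noise of a block of components. We prove that the optimal risk-sensitive value nevertheless behaves as if it did (Lemmas B.1 and F.1). Only the effect of a block with the *actions held fixed* matters.

### 1.2 Related Work

**Tabular and Factored MDPs.** Azar et al. (2013) obtained the horizon exponent $3$ from the law of total variance. Our lower bound propagates their rare-failure construction through a network. Learning in factored MDPs goes back to Kearns and Koller (1999) and Osband and Van Roy (2014). The regret bounds of Tian et al. (2020) and Chen et al. (2021) involve all components, and their lower bounds involve at most the largest one. Chen et al. split the total variance of the return across components. We instead bound each block's share by that block's own influence. Recent generative-model results treat constrained factored MDPs (arXiv:2612.09261) and weakly coupled MDPs, whose components have separate dynamics (Wu et al., 2026).

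**Networked MDPs.** Our network model is that of Qu et al. (2019), who use the finite speed of propagation to find stationary points among local policies. Lemma A.1 is a version of their observation. Zhang et al. (2022) obtain near-global optimality under entropy regularization and a condition on the interaction strength. We need neither assumption. Unlike these works, we do not seek decentralized computation.

**Concentration and Risk-Sensitive Control.** Lemma F.1 adapts the leave-one-out comparison of the entropy method, and we integrate it as in Herbst's argument (Boucheron et al., 2013, Chapter 6). The link between concentration and change of measure is due to Marton (1996); see Bayraktar and Lim (2026) for adapted transport inequalities. Exponential utility in MDPs is due to Howard and Matheson (1972), and its discounted recursion to Hansen and Sargent (1995). The new feature here is that many noise streams are revealed in parallel, with decisions in between, and each whole stream counts as one coordinate.

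## 2 Model and Background

Consider a discounted MDP with finite spaces $\mathcal S=\prod_{k=1}^K\mathcal S_k$ and $\mathcal A=\prod_j\mathcal A_j$, an unknown kernel $P$, a known reward $r:\mathcal X\to[0,1]$, and a discount $\gamma\in(0,1)$. Here $\mathcal X=\mathcal S\times\mathcal A$. We write $V^\pi$, $V^*$ and $Q^*$ for the usual value functions. Policies observe the whole state.

One sample from the generative model consists of a query $x\in\mathcal X$ and an independent draw $s'\sim P(\cdot\mid x)$. For a set $Z$ of state and action coordinates, $x[Z]\in\mathcal X[Z]$ denotes the restriction of $x$ to $Z$.

## 3 Local Approximate Factorization

### 3.1 Transition Kernel and Reward Function

Each component $k$ has a known scope $Z_k$. Put
$$D_k=|\mathcal X[Z_k]|,\qquad \widetilde D_k=D_k\,(|\mathcal S_k|+\log D_k).$$
For $B\subseteq[K]$, let $D(B)$ and $\widetilde D(B)$ be the corresponding sums over $B$. A kernel $M$ is *factored* if $M(s'\mid x)=\prod_kM_k(s'_k\mid x[Z_k])$.

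**Definition 1.** The kernel $P$ has *local error* at most $\Delta$ if there is a factored kernel $M$ with the following property. For every $x$, some coupling of $s'\sim P(\cdot\mid x)$ and $s''\sim M(\cdot\mid x)$ satisfies $\Pr(s'_k\ne s''_k)\le\Delta$ for all $k$.

This allows both correlated transitions and dependence on variables outside the scope. The local error never exceeds the largest total variation distance between rows of $P$ and $M$, and it can be $K$ times smaller.

Rewards are local:
$$r(x)=\sum\nolimits_kw_k\,r_k(x[Z_k]),\qquad r_k\in[0,1],$$
where $w$ is a probability vector. If this holds only up to a uniform error $\Delta^R$, our upper bounds increase by at most $2H\Delta^R$.

### 3.2 Influence and Networks

Draw an arc $j\to k$ when $s_j$ belongs to $Z_k$. Let $\mathcal N_t(B)$ be the set of components reachable from $B$ in at most $t$ steps, including $B$ itself. For a planning length $T\in\mathbb N\cup\{\infty\}$, the *influence* of $B$ is
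$$c_B=\sum\nolimits_{0\le t<T}\gamma^t\,w(\mathcal N_t(B)).\tag{2}$$

A *network* is the following special case. There is an undirected graph on $[K]$, component $k$ has its own action $a_k$, and $|\mathcal S_k|,|\mathcal A_k|\ge2$. The scope $Z_k$ consists of $a_k$ and the states of $k$ and its neighbors. Then $\mathcal N_\rho(i)$ is the ball of radius $\rho$ around $i$, and we define
$$\mathsf v(\rho)=\max_i|\mathcal N_\rho(i)|,\qquad \mathsf D(\rho)=\max_iD(\mathcal N_\rho(i)),\qquad\widetilde{\mathsf D}(\rho)=\max_i\widetilde D(\mathcal N_\rho(i)).$$

**Definition 2.** A network is *$d$-dimensional*, with constant $C_0$, if for all $\rho\ge\rho'\ge1$, every ball of radius $\rho$ contains at most $C_0(\rho/\rho')^d$ points at pairwise distances greater than $\rho'$.

The grid $[n]^d$ and the torus $\mathbb Z_n^d$ qualify with $C_0=3^d$. They have $\mathsf v(H)\asymp\min\{K,H^d\}$.

### 3.3 An Illustrative Example

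Consider a planar array of wind turbines with storage, in which each site interacts strongly with its neighbors. Suppose the sites move independently given the current state and action, and the output of the whole farm shifts each site's transition law by at most $\Delta$ in total variation. Once $K\Delta$ is large, the joint kernel can be far from every factored kernel. Its local error is still at most $\Delta$. Our results give a bias $O(\Delta H^4)$ and a sample complexity $O(H^5\epsilon^{-2})$ for a farm of any size.

## 4 Model-Based Reinforcement Learning with Blockwise Risk

### 4.1 Algorithm Design

The *entropic mean* of $f$ under a law $\mu$ is
$$\mathsf E^\lambda_\mu[f]=-\lambda^{-1}\log\mathbb E_\mu e^{-\lambda f},\qquad \mathsf E^0_\mu=\mathbb E_\mu .$$
Fix an ordered partition $\mathcal B$ of $[K]$ into blocks, with parameters $\lambda=(\lambda_B)_{B\in\mathcal B}$. For a factored kernel $M$ and $f:\mathcal S\to\mathbb R$, define $\mathsf E_x^{M,\lambda}[f]$ by eliminating the blocks of $s'$ from last to first. Block $B$ is eliminated by the entropic mean with parameter $\lambda_B$ under $\prod_{k\in B}M_k(\cdot\mid x[Z_k])$. Consider the recursion
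$$V_T=0,\qquad Q_t(x)=r(x)+\mathsf E_x^{M,\lambda}[\gamma V_{t+1}],\qquad V_t(s)=\max_aQ_t(s,a).\tag{3}$$
Write $Q^{M,\lambda}=Q_0$. The update is a $\gamma$-contraction, and for $T=\infty$ we take its fixed point. By Lemma A.1, no $V_{t+1}$ depends on a block with $c_B=0$. Such blocks are ignored throughout.

**Algorithm 1: Blockwise Risk-Sensitive Value Iteration**

*Input:* sample size $N$, partition $\mathcal B$, planning length $T$, and $\delta\in(0,1]$.

1. Query $N$ independent uniform points of $\mathcal X$.
2. Let $\widehat P_k(\cdot\mid z)$ be the empirical law of $s'_k$ among the queries with $x[Z_k]=z$, and any law if there are none. Set $\widehat P=\prod_k\widehat P_k$.
3. Set $\lambda_B=4c_B^{-1}\sqrt{H\widetilde D(B)\log(e/\delta)/N}$.
4. Run (3) with $M=\widehat P$. Output $\widehat Q=Q_0$ and the policy $\widehat\pi$ that is greedy for $Q_t$ at time $t<T$ and arbitrary afterwards.

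For $T=\infty$ the policy is stationary. The blocks only set the levels of risk aversion. No interaction between blocks is discarded.

### 4.2 Sample Complexity Guarantees

The next two theorems hold for every scope structure and every partition. They are proved in Appendices B and C.

**Theorem 1.** *Suppose $P$ has local error at most $\Delta$, and $N\ge144H\widetilde D(B)\log(e/\delta)$ for all $B\in\mathcal B$. With probability at least $1-\delta$, both $\|V^*-V^{\widehat\pi}\|_\infty$ and $\|Q^*-\widehat Q\|_\infty$ are at most*
$$96\sum_{B\in\mathcal B}c_B\sqrt{\frac{H\widetilde D(B)\log(e/\delta)}{N}}+4\Delta H\sum_{k=1}^Kc_{\{k\}}+\gamma^TH.\tag{4}$$
*With $\delta=1$, the same expression bounds both expected errors.*

**Theorem 2.** *Let $P$ be factored, $T=\infty$ and $\epsilon\in(0,H]$. Form $\widehat P$ from any fixed list of queries in which each value of each scope occurs at least $n$ times, where*
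$$n\ge 28H\epsilon^{-2}\Big(\max_Bc_B\Big)\Big(\sum_Bc_B\Big)\log\frac{2|\mathcal X|}{\delta}.$$
*With probability at least $1-\delta$, the ordinary optimal Q-function of $\widehat P$ is uniformly within $\epsilon$ of $Q^*$.*

With a single block, $c_B=H$, and Theorem 2 recovers (1) on the whole range $\epsilon\le H$. Better partitions give the following bounds, proved in Appendix D.

**Corollary 3.** *Consider a network of maximum degree $b$, and let $\epsilon\in(0,H]$. In (a) and (b), the network is $d$-dimensional and $C$ depends only on $d$, $C_0$ and $b$. In (c), $C$ is absolute.*

*(a) With probability at least $1-\delta$, one can make both errors in Theorem 1 at most*
$$C\sqrt{H^3\,\widetilde{\mathsf D}(H)\log(e/\delta)/N}+C\Delta H^2\mathsf v(H),$$
*using a stationary policy. The bound with $\delta=1$ holds in expectation.*

*(b) Let $\Delta=0$, $w_k=1/K$ and $D=\max_kD_k$. The conclusion of Theorem 2 holds with at most*
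$$CH^3\epsilon^{-2}D\,\mathsf v(H)\big(\log D+K^{-1}\log(2/\delta)\big)$$
*samples.*

*(c) Let $\Delta=0$ and $T=\lceil H\log(2H/\epsilon)\rceil$. On any graph and for any integer $L\ge1$, both errors in Theorem 1 can be made at most $\epsilon$ with*
$$CH^3\epsilon^{-2}\,\mathsf v(2LT)^{1+2/L}\max\nolimits_k\widetilde D_k\,\log(e/\delta)$$
*samples.*

**The Role of the Partition.** On a lattice with bounded alphabets, a single block gives the sample complexity $KH^3\epsilon^{-2}$. Singleton blocks add up the errors component by component and give $H^{3+2d}\epsilon^{-2}$. Blocks of radius $H$ give $H^{3+d}\epsilon^{-2}$, because errors inside a block add in squares and each reward is affected by few blocks.

## 5 Minimax Lower Bounds

Fix a network and $\gamma$. Let $\mathfrak R^\pi_N(\Delta)$ be the minimax value of $\mathbb E\|V^*-V^{\widehat\pi}\|_\infty$ over MDPs with local rewards and local error at most $\Delta$. The learner may make $N$ adaptive queries and return a randomized, history-dependent policy. Define $\mathfrak R_N^Q(\Delta)$ in the same way for $\mathbb E\|Q^*-\widehat Q\|_\infty$. The next two results are proved in Appendix E.

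**Theorem 4.** *For every network of maximum degree $b$ and every $\gamma\ge1/2$, the following hold with $c>0$ depending only on $b$.*

*(a) $\mathfrak R^\pi_N(0)\ge c\min\{H,\sqrt{H^3\mathsf D(H)/N}\}$. The same bound holds for $\mathfrak R_N^Q(0)$ if all $|\mathcal S_k|\ge3$. On a torus with identical alphabets, both bounds hold already for $w_k=1/K$.*

*(b) If $N+4H\le2^{K-1}$, then $\mathfrak R^\pi_N(\Delta)$ and $\mathfrak R^Q_N(\Delta)$ are at least $c\min\{H,\Delta H^2\mathsf v(H)\}$.*

**Theorem 5.** *Consider a $d$-dimensional network of maximum degree $b$ with all $|\mathcal S_k|,|\mathcal A_k|\le\sigma$, and let $\gamma\ge1/2$. If $\Delta=0$ or $N+4H\le2^{K-1}$, then*
$$\mathfrak R_N^\pi(\Delta)\asymp\min\Big\{H,\ \sqrt{H^3\mathsf v(H)/N}+\Delta H^2\mathsf v(H)\Big\},$$
*with constants depending only on $d$, $C_0$, $b$ and $\sigma$. The same holds for $\mathfrak R^Q_N(\Delta)$ if all $|\mathcal S_k|\ge3$.*

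**Comparison to Prior Works.** When $H$ exceeds the diameter, Theorem 4 requires order $H^3\epsilon^{-2}\sum_kD_k$ samples, even though a bounded number of colors suffices for synchronous sampling. The factor $\log|\mathcal X|$ in (1) then cannot be removed. On a lattice with $K\gg H^d$, however, (1) is loose by a factor $K/H^d$. On homogeneous tori with large alphabets, Corollary 3(b) matches Theorem 4(a) up to $\log D$.

**General Graphs.** Take any family of networks with bounded degrees and alphabets, and let $\Delta=0$. By Theorem 4(a) and Corollary 3(c), its sample complexity is bounded by a polynomial in $H$ and $1/\epsilon$ if and only if $\mathsf v(\rho)$ is uniformly bounded by a polynomial in $\rho$.

**Model Misspecification Bias.** A factorization supports accuracy $\epsilon$ once its local error is at most a small multiple of $\epsilon/(H^2\mathsf v(H))$, however large $K$ is. Above this order of error, exponentially many samples are needed in the worst case.

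## 6 Conclusion

On finite-dimensional networks, the statistical cost and the bias of approximate factorization are both governed by the volume of a ball whose radius is the effective horizon. Three limitations remain. As in Lu et al., planning is tabular, so the guarantees concern samples and not running time. For policy learning with large alphabets, our bounds differ by a factor $\max_k(|\mathcal S_k|+\log D_k)$. On graphs that are not finite-dimensional, they match only up to the larger radius and exponent in Corollary 3(c).

## References

- Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory* 66.
- *A minimax theory for strictly feasible reinforcement learning in factored CMDPs* (2026). arXiv:2612.09261.
- Awerbuch, B. (1985). Complexity of network synchronization. *J. ACM* 32.
- Azar, M. G., Munos, R., Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
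- Bayraktar, E., Lim, F. R. (2026). Adapted transport inequalities in continuous time. arXiv:2611.21815.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chen, X., Hu, J., Li, L., Wang, L. (2021). Efficient reinforcement learning in factored MDPs with application to constrained RL. *ICLR*.
- Hansen, L. P., Sargent, T. J. (1995). Discounted linear exponential quadratic Gaussian control. *IEEE Trans. Autom. Control* 40.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Howard, R. A., Matheson, J. E. (1972). Risk-sensitive Markov decision processes. *Management Science* 18.
- Kearns, M., Koller, D. (1999). Efficient reinforcement learning in factored MDPs. *IJCAI*.
- Lu, C., Shi, L., Chen, Z., Wu, C., Wierman, A. (2024). Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv:2411.07591.
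- Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24.
- Osband, I., Van Roy, B. (2014). Near-optimal reinforcement learning in factored MDPs. *NeurIPS*.
- Qu, G., Wierman, A., Li, N. (2019). Scalable reinforcement learning for multi-agent networked systems. arXiv:1912.02906.
- Tian, Y., Qian, J., Sra, S. (2020). Towards minimax optimal reinforcement learning in factored Markov decision processes. *NeurIPS*.
- Wu, T., Zurek, M., Wang, W., Xie, Q. (2026). Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095.
- Zhang, Y., Qu, G., Xu, P., Lin, Y., Chen, Z., Wierman, A. (2022). Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116.

# Appendices

## A Preliminary Definitions and Lemmas

The entropic mean is monotone in $f$, commutes with adding constants, and is continuous at $\lambda=0$. Its *tilted law* is $\nu=\mu\exp(-\lambda(f-\mathsf E^\lambda_\mu[f]))$. For $\lambda\neq0$, direct calculation gives
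$$\mathrm{KL}(\nu\|\mu)=-\lambda\,\mathbb E_\nu\big[f-\mathsf E_\mu^\lambda[f]\big],\qquad \nabla_f\mathsf E^\lambda_\mu[f]=\nu,\qquad \partial_\lambda\mathsf E^\lambda_\mu[f]=-\frac{\mathrm{KL}(\nu\|\mu)}{\lambda^2}.\tag{5}$$

We represent a factored kernel $M$ by *random tables*. Draw $\xi_k(z)\sim M_k(\cdot\mid z)$ independently for all $k$ and $z$, and set $s'_k=\xi_k(x[Z_k])$. Then $\mathsf E_x^{M,\lambda}[f]$ is the nested entropic mean of $f(s')$ over the tables of the successive blocks. The law of the tables does not depend on $x$.

Let $\mathrm{osc}_B(f)$ be the largest change in $f$ when only coordinates in $B$ change. Let $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. This quantity is subadditive over product laws and satisfies $h^2\le\min\{2,\mathrm{KL}\}$.

**Lemma A.1.** *In (3), for any $\lambda$, if $s$ and $\tilde s$ agree outside $U$, then*
$$|V_t(s)-V_t(\tilde s)|\le\sum\nolimits_{0\le j<T-t}\gamma^jw(\mathcal N_{j+1}(U)).$$
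*In particular, $\mathrm{osc}_U(\gamma V_{t+1})\le c_U$ for all $U\subseteq[K]$ and $0\le t<T$.*

*Proof.* Use the same action and the same tables from both states. The rewards differ by at most $w(\mathcal N_1(U))$, and the next states agree outside $\mathcal N_1(U)$. Maxima and entropic means preserve uniform bounds on differences, so backward induction proves the claim. For $T=\infty$, take limits. ∎

**Lemma A.2.** *Let $M,M'$ be factored, and set $\eta_k=\max_zh^2(M_k(\cdot\mid z),M'_k(\cdot\mid z))$. If $\lambda_B>0$ and $\lambda_B\,\mathrm{osc}_B(f)\le1/3$ for all $B$, then*
$$\mathsf E_x^{M,\lambda}[f]\le (M'f)(x)+5\sum\nolimits_B\lambda_B^{-1}\sum\nolimits_{k\in B}\eta_k .$$

*Proof.* First take one block, with laws $q$ under $M$ and $p$ under $M'$. Put $g=\lambda(\mathsf E_q^\lambda[f]-f)$ and $u=e^g-1$. Then $\mathbb E_qu=0$ and $|u|<1$, so $g\le u-u^2/4$. Since
$$p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2,$$
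Cauchy–Schwarz gives $\mathbb E_pu\le2h\sqrt{\mathbb E_pu^2}+h^2$, where $h=h(p,q)$. Therefore
$$\mathbb E_pg\le2h\sqrt{\mathbb E_pu^2}-\tfrac14\mathbb E_pu^2+h^2\le5h^2 .$$
For several blocks, apply this from the innermost block outward. Averaging over one block does not increase the oscillation in another. ∎

Let $\bar P_k(\cdot\mid z)$ be the law of $s'_k$ given $x[Z_k]=z$ when $x$ is uniform, and let $\bar P=\prod_k\bar P_k$.

**Lemma A.3.** *In Algorithm 1, let $\eta_k=\max_zh^2(\widehat P_k(\cdot\mid z),\bar P_k(\cdot\mid z))$. For fixed $\beta_k\ge0$, put $Y=\sum_k\beta_k\eta_k$ and $\bar Y=16\sum_k\beta_k\widetilde D_k/N$. Then $\mathbb EY\le\bar Y$ and $\Pr(Y>\bar Y\log(e/\delta))\le\delta$.*

*Proof.* Agrawal (2020) shows that the empirical law $\hat p$ of $n$ independent draws from a law $p$ on $\sigma$ points satisfies $\mathbb Ee^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/n)^{-(\sigma-1)}$ for $0\le t<n$.

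Fix $k$ and $z$, and put $m=N/D_k$. The number $n$ of queries with $x[Z_k]=z$ is binomial with mean $m$, so $\Pr(n<m/2)\le e^{-m/8}$. Given $n$, their outcomes are independent with law $\bar P_k(\cdot\mid z)$. Use $h^2\le2$ when $n<m/2$, and the cited bound with $t=n/2$ otherwise. This gives
$$\mathbb Ee^{mh^2/16}\le1+2^{|\mathcal S_k|-1}\le e^{|\mathcal S_k|}.$$
Summing over $z$ gives $\mathbb Ee^{m\eta_k/16}\le e^{\widetilde D_k/D_k}$. Jensen's inequality then yields $\mathbb E\exp(N\eta_k/(16\widetilde D_k))\le e$.

The ratio $Y/\bar Y$ is a convex combination of the variables $N\eta_k/(16\widetilde D_k)$. Hence $\mathbb Ee^{Y/\bar Y}\le e$, whatever their dependence. Both claims follow. ∎

## B Proof of Theorem 1

The key step bounds the price of risk aversion by the squared influences.

**Lemma B.1** (Proof in Appendix F). *Let $M$ be factored and $0<\lambda_B\le1/(3c_B)$ for all $B$. For either choice of sign,*
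$$\|Q^{M,\pm\lambda}-Q^{M,0}\|_\infty\le7\sum\nolimits_B\lambda_Bc_B^2 .$$

The hypothesis on $N$ gives $\lambda_Bc_B\le1/3$. With $\eta_k$ as in Lemma A.3, set
$$A=7\sum_B\lambda_Bc_B^2,\qquad Y=5H\sum_B\lambda_B^{-1}\sum_{k\in B}\eta_k,\qquad \mathcal E=2\Delta H\sum_kc_{\{k\}} .$$
Let $Q^*_{[T]}$ and $Q^{\widehat\pi}_{[T]}$ be the optimal Q-function and the Q-function of $\widehat\pi$ for the first $T$ rewards under $P$.

**Step 1. Removing the misspecification.** Let $M$ be as in Definition 1. The coupling gives $|Pf-Mf|\le\Delta\sum_k\mathrm{osc}_{\{k\}}(f)$. Each marginal of $P$ is within total variation $\Delta$ of $M_k$, and so is its average $\bar P_k$. Thus
$$|Pf-\bar Pf|\le2\Delta\sum\nolimits_k\mathrm{osc}_{\{k\}}(f).\tag{6}$$
For any function $\gamma V_{t+1}$ arising in (3), Lemma A.1 bounds the right side by $\mathcal E/H$. Applying this to the optimal values of $\bar P$ and summing over discounted time gives
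$$Q^*_{[T]}\le Q^{\bar P,0}+\mathcal E .$$

**Step 2. Comparing optimal values.** By Lemmas A.1 and A.2, the recursion (3) for $(\bar P,\lambda)$ satisfies $Q_t\le r+\gamma\widehat PV_{t+1}+Y/H$. Hence $Q^{\bar P,\lambda}\le Q^{\widehat P,0}+Y$. Two applications of Lemma B.1 give
$$Q^{\bar P,0}\le Q^{\bar P,\lambda}+A\le Q^{\widehat P,0}+A+Y\le\widehat Q+2A+Y .$$

**Step 3. Evaluating the learned policy.** Lemma A.2 and (6) hold for every admissible $f$, including functions of the data. The recursion run by the algorithm therefore satisfies $Q_t\le r+\gamma PV_{t+1}+(Y+\mathcal E)/H$. Unrolling it along the greedy policy gives
$$\widehat Q\le Q^{\widehat\pi}_{[T]}+Y+\mathcal E .$$

**Step 4. Combining the results.** Steps 1–3 show that
$$Q^*_{[T]}-2A-Y-\mathcal E\ \le\ \widehat Q\ \le\ Q^{\widehat\pi}_{[T]}+Y+\mathcal E .$$
The first action of $\widehat\pi$ maximizes $\widehat Q$, and the rewards from time $T$ onward contribute between $0$ and $\gamma^TH$. So both errors are at most $2(A+Y+\mathcal E)+\gamma^TH$.

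Put
$$\Sigma=\sum_B\lambda_Bc_B^2=4\sum_Bc_B\sqrt{H\widetilde D(B)\log(e/\delta)/N}.$$
Then $A=7\Sigma$. Lemma A.3 gives $Y\le5\Sigma$ with probability at least $1-\delta$, and $\mathbb EY\le5\Sigma$. This proves (4). ∎

## C Proof of Theorem 2

Give every block the same parameter
$$\lambda=\frac{\epsilon}{14(\max_Bc_B)\sum_Bc_B}.$$
Since $\sum_Bc_B\ge H\ge\epsilon$, Lemma B.1 applies and gives $\|Q^{P,\pm\lambda}-Q^*\|_\infty\le\epsilon/2$. With equal parameters, the nested operator is the ordinary entropic mean under $P(\cdot\mid x)$.

We use the averaging argument of Hoeffding (1963). Fix $x$ and a deterministic $f$. For each $k$, independently choose a uniform ordered list of $n$ distinct queries that agree with $x$ on $Z_k$. Form $n$ vectors, taking coordinate $k$ of the $j$-th vector from the outcome of the $j$-th query in list $k$.

Because $P$ is factored, for fixed lists these vectors are independent with law $P(\cdot\mid x)$. For fixed data, averaging their empirical mean of $f$ over the lists gives $(\widehat Pf)(x)$. By Jensen's inequality,
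$$\mathbb E\exp\big(\pm n\lambda(\widehat Pf)(x)\big)\le\big((Pe^{\pm\lambda f})(x)\big)^n .$$

Let $V^{\pm}=\max_aQ^{P,\pm\lambda}$, which do not depend on the data, and let $u=\log(2|\mathcal X|/\delta)/(n\lambda)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$Q^{P,\lambda}\le r+\gamma\widehat PV^++u,\qquad Q^{P,-\lambda}\ge r+\gamma\widehat PV^--u .$$
Iterating the Bellman operator of $\widehat P$ gives
$$Q^{P,\lambda}-Hu\le Q^{\widehat P,0}\le Q^{P,-\lambda}+Hu.$$
The hypothesis on $n$ says that $Hu\le\epsilon/2$. ∎

## D Proof of Corollary 3

**Part (a).** Take $T=\infty$. Choose a maximal set of centers at pairwise distances greater than $H$, and assign each component to a center within distance $H$. The resulting blocks satisfy $|B|\le\mathsf v(H)$ and $\widetilde D(B)\le\widetilde{\mathsf D}(H)$.

A ball of radius $t$ meets at most $C_0(1+t/H)^d$ blocks, because their centers lie in a ball of radius $t+H$. Therefore
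$$\sum_Bc_B\le C_0\sum_t\gamma^t(1+t/H)^d\le CH,\qquad\sum_kc_{\{k\}}\le\sum_B|B|c_B\le CH\mathsf v(H).$$
Apply Theorem 1. If its condition on $N$ fails, the claimed bound exceeds $H$ for $C\ge12$, so any policy and $\widehat Q=0$ satisfy it.

**Part (b).** Use the same partition. Definition 2 implies $\mathsf v(t+H)\le C_0(1+t/H)^d\mathsf v(H)$. For uniform weights, this gives $c_B\le CH\mathsf v(H)/K$. Also $\log|\mathcal X|\le K\log D$, so the factor $K$ cancels in Theorem 2.

For the queries, use the design of Lu et al. Greedily split the components into $b^2+1$ classes, each with pairwise disjoint scopes. For each class, spend $nD$ queries cycling through all values of its scopes simultaneously.

**Part (c).** We use region growing (Awerbuch, 1985). Put $\theta=\mathsf v(2LT)^{1/L}$. Initially, all components of positive weight are *active* and no component is assigned to a block.

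Choose an active component $i$ of largest weight, and let $g(j)$ be the active weight in $\mathcal N_{2jT}(i)$. Since $g(L)\le\theta^Lg(0)$, some $j<L$ has $g(j+1)\le\theta g(j)$. Make the unassigned components of $\mathcal N_{(2j+1)T}(i)$ a block $B$, deactivate $\mathcal N_{2jT}(i)$, and repeat while active components remain.

The radius-$T$ ball of a deactivated component is fully assigned, so it meets no later block. Hence $w(\mathcal N_T(B))\le g(j+1)$, which is at most $\theta$ times the weight just deactivated. Components left at the end have zero influence and can be made singletons.

Thus $\sum_Bc_B\le\theta H$ and $|B|\le\mathsf v(2LT)$. Since $\gamma^TH\le\epsilon/2$, Theorem 1 proves the claim. ∎

## E Proofs of Theorems 4 and 5

Below, $c,c'>0$ depend only on $b$ and may change from line to line. Since $\gamma\ge1/2$,
$$\sum\nolimits_{2H\le t\le4H}\gamma^t\ge4^{-4}H.\tag{7}$$

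### E.1 Proof of Theorem 4(a)

**Step 1. The instances.** Split the components into $b^2+1$ classes, each with pairwise disjoint scopes. We choose a set $U$ inside one class.

- On a general network, put all reward weight on a component $i$ attaining $\mathsf D(H)$. Let $U$ be the intersection of $\mathcal N_H(i)$ with the class that maximizes $D(U)$.
- On a homogeneous torus, take uniform weights and let $U$ be the largest class.

Put $\Lambda=\max_iD(U\cap\mathcal N_{4H}(i))$. In both cases,
$$\Lambda\ge\sum\nolimits_iw_iD(U\cap\mathcal N_H(i))\ge c\,\mathsf D(H)\ge c'\Lambda.\tag{8}$$
For the torus, the last inequality uses $\mathsf v(4H)\le12^d\mathsf v(H)$. Set
$$p_k=\frac{D_k}{8H\Lambda}\quad(k\in U),\qquad\alpha=\min\Big\{1,\sqrt{\frac{H\Lambda}{2^{b+1}N}}\Big\}.$$

Call one symbol in each $\mathcal S_k$ *failed* and the others *healthy*. Let $r_k$ be the indicator that $s_k$ is healthy. For each $k\in U$, independently draw a secret $z_k$ uniformly from the scope values whose states are all healthy. There are at least $2^{-b-1}D_k$ such values.

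If some state in $Z_k$ is failed, then $s'_k$ is failed. Otherwise, a component outside $U$ keeps its state. A component $k\in U$ tosses a coin, keeps its state if the coin succeeds, and fails if it does not. The success probability is
$$1-p_k\ \text{ if }x[Z_k]=z_k,\qquad(1-p_k)(1-\alpha p_k)\ \text{ otherwise}.$$
These kernels are factored.

**Step 2. The secrets stay hidden.** Fix $k\in U$ and all other secrets. In the reference model, component $k$ always uses the worse coin. A query with $x[Z_k]=z_k$ contributes at most $\alpha^2p_k$ to the KL divergence from the reference model to the true one, by the bound $\mathrm{KL}\le\chi^2$. Other queries contribute zero.

By the chain rule, Pinsker's inequality and Jensen's inequality, the total variation distance between the two transcripts, averaged over $z_k$, is at most
$$\sqrt{2^bN\alpha^2p_k/D_k}\le1/4 .$$
In the reference model, the transcript is independent of $z_k$. So any guess of the action part of $z_k$ is wrong with probability at least $1/4$, even if the state parts of all secrets are revealed after sampling. If $|\mathcal S_k|\ge3$, any guess of the state part from the transcript is also wrong with probability at least $1/4$.

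**Step 3. Survival probabilities.** Let $s^*$ be a healthy state that agrees with the state parts of all secrets. It exists because the scopes in $U$ are disjoint. Start from $s^*$. We may suppose that each $k\in U$ tosses its coin at every step, with the probability determined by whether $a_k$ matches the secret, and that the policy sees all coins.

Fix $i$ and $t$, and put $m_k=(t-\mathrm{dist}(i,k))_+$. Component $i$ is healthy at time $t$ exactly when the first $m_k$ coins of every $k\in U$ succeed. Playing the secret actions maximizes this probability for all $i$ and $t$ at once, and gives
$$q_{i,t}=\prod\nolimits_{k\in U}(1-p_k)^{m_k}.$$
For $2H\le t\le4H$ we have $\sum_kp_km_k\le1/2$, so $q_{i,t}\ge1/2$.

Condition on the transcript, the learner's randomness and $s^*$. The likelihood factorizes, so the secret actions are independent, and they remain so as coins are observed. Let $e_k$ be one minus the largest posterior probability of an action for $k$ before execution starts. By Step 2, $\mathbb Ee_k\ge1/4$.

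For each $k$, consider the largest conditional probability that its first $m_k$ coins all succeed, over deterministic choices of its remaining actions. This is a supermartingale under any policy, since only the all-success branch has nonzero value. Given the history and the joint action, the next coins are independent. So the product over $k$ is a supermartingale too.

A fixed sequence of $m_k$ actions contains at least $m_ke_k$ wrong actions in posterior expectation. Using $e^{-y}\le1-y/2$ on $[0,1]$, we conclude that for $2H\le t\le4H$ the learned policy keeps $i$ healthy with conditional probability at most
$$q_{i,t}\prod_{k\in U}\Big(1-\tfrac12\alpha p_km_ke_k\Big)\le q_{i,t}-\frac\alpha8\sum_{k\in U}p_km_ke_k.\tag{9}$$

**Step 4. Summing the losses.** For these $t$, every $k\in\mathcal N_H(i)$ has $m_k\ge H$. The loss at all other times is nonnegative. By (7)–(9),
$$\mathbb E\big[V^*(s^*)-V^{\widehat\pi}(s^*)\big]\ge c\alpha H\ge c'\min\Big\{H,\sqrt{H^3\mathsf D(H)/N}\Big\}.$$

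For Q-function estimation, let $\hat s$ maximize $\max_a\widehat Q(\cdot,a)$ over healthy states. Then $V^*(s^*)-V^*(\hat s)\le2\|\widehat Q-Q^*\|_\infty$. Now let $e_k$ indicate that $\hat s$ disagrees with the state part of $z_k$. Step 2 gives $\mathbb Ee_k\ge1/4$. From $\hat s$, a component with $e_k=1$ uses the worse coin under every action. So (9) holds for every policy started at $\hat s$, and the same summation applies. ∎

### E.2 Proof of Theorem 4(b)

Let $U=\mathcal N_H(i)$ have size $\mathsf v(H)$, and put all reward weight on $i$. Use the same rewards and the same rule for spreading failures. In the reference model, each component of $U$ fails spontaneously and independently with probability
$$p=\min\{\Delta,\ 1/(H\mathsf v(H))\}$$
at every step. The true model is identical, except that no spontaneous failure occurs when the whole action vector equals a uniform secret $a^*\in\mathcal A$. Its local error is at most $\Delta$, and its optimal value at a healthy state is $H$.

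Run the learner, followed by the first $\lfloor4H\rfloor$ steps of its policy, in the reference model. Conditional on this run, $a^*$ is never used with probability at least $1-(N+4H)/2^K\ge1/2$. On that event, the runs in the two models can be coupled to coincide.

In the reference model, $i$ has failed by time $t\ge2H$ with probability at least
$$1-(1-p)^{H\mathsf v(H)}\ge pH\mathsf v(H)/2.$$
By (7), the expected suboptimality in the true model is at least $cpH^2\mathsf v(H)$.

The same calculation shows that the optimal values of the two models differ by some $g\ge cpH^2\mathsf v(H)$. Let $\widehat V=\max_a\widehat Q$ at the starting state, and let $V_0$ be its optimal value in the reference model. The coupling gives
$$g\le\mathbb E_{\rm ref}|\widehat V-V_0|+\mathbb E_{\rm ref}|\widehat V-H|\le3\,\mathfrak R^Q_N(\Delta)$$
after taking the infimum over learners. ∎

### E.3 Proof of Theorem 5

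With bounded degree and alphabets, $\mathsf D(H)\asymp\widetilde{\mathsf D}(H)\asymp\mathsf v(H)$. The upper bound is Corollary 3(a), together with the trivial bound $H$. The lower bound is the larger of the two bounds in Theorem 4. ∎

## F Proof of Lemma B.1

### F.1 Bounded Differences under Optimal Control

Consider a finite sequence of moves followed by a payoff $f$ that depends on all their outcomes. A *decision* selects an element of a fixed finite set. A *chance move* $j$ has a fixed law $\mu_j$ on a finite set and a parameter $\lambda_j\ne0$.

Define the value $W_j$ after move $j$ by backward induction. Take a maximum at each decision, and set $W_{j-1}=\mathsf E^{\lambda_j}_{\mu_j}[W_j]$ at each chance move. The *tilted process* makes maximizing decisions and draws chance move $j$ from
$$\nu_j=\mu_je^{-\lambda_j(W_j-W_{j-1})}.$$

**Lemma F.1.** *Let $J$ be a set of chance moves. Suppose that changing the outcomes in $J$, with all other outcomes and all decisions fixed, changes $f$ by at most $c>0$. If $\lambda_j\le1/c$ for every chance move, then under the tilted process*
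$$\mathbb E\sum\nolimits_{j\in J}\lambda_j^{-2}\,\mathrm{KL}(\nu_j\|\mu_j)\le c^2 .$$

*Proof.* Let $\tilde f$ be the minimum of $f$ over the outcomes in $J$, and let $\widetilde W$ be its value process. By backward induction, $\widetilde W$ does not depend on the outcomes in $J$, and $G_j=W_j-\widetilde W_j$ lies in $[0,c]$.

Put $\phi(y)=c^2(e^{y/c}-1-y/c)$. On $[0,c]$, for every $\lambda\le1/c$,
$$\phi'\ge0,\qquad\phi''-\lambda\phi'\ge\phi''-\phi'/c=1.\tag{10}$$

At a decision, $W_j=W_{j-1}$ and $\widetilde W_j\le\widetilde W_{j-1}$. So $\phi(G_j)\ge\phi(G_{j-1})$.

At a chance move with parameter $\lambda$,
$$\mathbb E_{\nu_j}e^{\lambda G_j}=e^{\lambda W_{j-1}}\,\mathbb E_{\mu_j}e^{-\lambda\widetilde W_j}=e^{\lambda G_{j-1}}.$$
A function $\psi(y)$ is convex in the variable $e^{\lambda y}$ exactly when $\psi''-\lambda\psi'\ge0$. For every such $\psi$, Jensen's inequality gives $\mathbb E_{\nu_j}\psi(G_j)\ge\psi(G_{j-1})$. Taking $\psi=\phi$ shows that $\phi(G)$ has nonnegative drift at every chance move.

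If $j\in J$, then $G_j-G_{j-1}=W_j-W_{j-1}$. By (10), we may also take $\psi(y)=\phi(y)+y/\lambda$. Together with (5), this gives
$$\mathbb E_{\nu_j}\phi(G_j)-\phi(G_{j-1})\ge-\lambda^{-1}\mathbb E_{\nu_j}[W_j-W_{j-1}]=\lambda^{-2}\,\mathrm{KL}(\nu_j\|\mu_j).$$
Sum over all moves and use $0\le\phi\le(e-2)c^2$. ∎

### F.2 Integrating over the Risk Parameters

It suffices to treat finite $T$. The case $T=\infty$ follows by taking limits, since the proof uses $c_B$ only as an upper bound.

**Step 1. The path.** Give block $B$ the parameter $\pm\min\{\theta,\lambda_B\}$, with one common sign, and let $\theta$ increase from $0$ to $\max_B\lambda_B$. Call $B$ *moving* when $\theta<\lambda_B$. While $B$ is moving, every parameter has absolute value at most $\theta<1/(3c_B)$. This is what permits blocks with very different influences.

Fix $x$, and let $F(\theta)$ be the resulting value of $Q_0(x)$. It is the maximum, over the finitely many deterministic Markov policies $\pi$, of the values $F^\pi(\theta)$ obtained by using $\pi$ in (3). So $F$ is continuous at $0$ and locally Lipschitz for $\theta>0$.

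Consider a point of differentiability of $F$ other than the $\lambda_B$, and let $\pi$ be greedy there. The nonnegative function $F-F^\pi$ vanishes at that point, so $F'=(F^\pi)'$. The chain rule and (5) give
$$|F'(\theta)|=\sum_{B\text{ moving}}\ \sum_{t<T}\gamma^t\,\theta^{-2}\,\mathbb E\,\mathrm{KL}_{B,t}.\tag{11}$$
Here the process follows $\pi$ and draws the tables block by block from their tilted laws. The term $\mathrm{KL}_{B,t}$ is the divergence of the tilted law of block $B$'s tables at time $t$ from their original law.

**Step 2. One window.** Fix a moving block $B$ and a time $t_0<T$. Condition on the state-action pair at $t_0$, and put $\ell=\min\{\lfloor H\rfloor,T-t_0\}$. Regard the next $\ell$ transitions as a sequence of moves with payoff
$$f=\sum\nolimits_{0\le j<\ell}\gamma^jr(x_{t_0+j})+\gamma^\ell V_{t_0+\ell}(s_{t_0+\ell}).$$
The decisions are the actions after time $t_0$. The chance moves are the tables of each block at each time.

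Because $\gamma^j\mathsf E^\lambda_\mu[g]=\mathsf E_\mu^{\lambda/\gamma^j}[\gamma^jg]$, this reproduces (3), with the same tilted process, if the parameters at time $t_0+j$ are divided by $\gamma^j$. For $j<\ell$ we have $\gamma^{-j}\le\gamma^{-(H-1)}\le e$. All parameters are therefore at most $e\theta<1/c_B$.

Now change all tables of $B$ in the window, keeping the actions and the other tables fixed. At time $t_0+j$ with $j\ge1$, the states agree outside $\mathcal N_{j-1}(B)$, so the rewards differ by at most $w(\mathcal N_j(B))$. By Lemma A.1, the terminal term changes by at most $\sum_{\ell\le j<T}\gamma^jw(\mathcal N_j(B))$. Thus $f$ changes by at most $c_B$.

Lemma F.1 gives $\sum_{j<\ell}\gamma^{2j}\theta^{-2}\,\mathbb E\,\mathrm{KL}_{B,t_0+j}\le c_B^2$. Since $\gamma^{-j}\le e$,
$$\sum\nolimits_{j<\ell}\gamma^j\theta^{-2}\,\mathbb E\,\mathrm{KL}_{B,t_0+j}\le e\,c_B^2 .$$

**Step 3. Combining the windows.** Start a window at every multiple of $\lfloor H\rfloor$. Since $\gamma^{\lfloor H\rfloor}\le e^{-1/2}$, block $B$ contributes at most
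$$\frac{e\,c_B^2}{1-e^{-1/2}}\le7c_B^2$$
to (11). It is moving for $0<\theta<\lambda_B$. Integrating over $\theta$ gives
$$|Q^{M,\pm\lambda}(x)-Q^{M,0}(x)|\le7\sum\nolimits_B\lambda_Bc_B^2 .\qquad∎$$
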